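# Nearly Linear Lower Bounds for the Weak (1,1) Maximal Inequality in Normed Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein and Strömberg proved in 1983 that the centered Hardy–Littlewood maximal operator of any norm on $\mathbb R^d$ has weak (1,1) constant $O(d\log d)$. To our knowledge, the best lower bound for any norm has been $\Omega(d^{1/4})$, proved for the cube.

We show that the Stein–Strömberg bound is optimal up to logarithmic factors: there is a norm on $\mathbb R^d$ whose constant is $\Omega(d/\log^{5/2}d)$. We also improve the lower bound for the cube to $\Omega(\sqrt d)$. The proofs treat each radius as a noise level and adapt the informative-window analysis that Xun and Price developed for diffusion sampling.

## 1 Introduction

The Hardy–Littlewood maximal inequality controls the averages of a function at all scales at once. Its classical proof uses a covering lemma and gives a constant that is exponential in the dimension. A long line of work asks how much of this dependence is real [DGM18].

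For integrable functions, Stein and Strömberg [SS83] reduced the constant to $O(d\log d)$, uniformly over all norms on $\mathbb R^d$. Naor and Tao [NT10] extended this bound to Ahlfors–David $d$-regular metric measure spaces and showed that it is sharp in that class. Their example is not a normed space.

Lower bounds for norms are much weaker. Aldaz [Ald11] showed that the constant for the cube is unbounded. Aubrun [Aub09] obtained the rate $(\log d)^{1-o(1)}$, and Iakovlev and Strömberg [IS13] obtained $\Omega(d^{1/4})$. This leaves the following question:

> *Is there a norm on $\mathbb R^d$ for which the Stein–Strömberg bound is nearly attained?*

There are several reasons to expect norms to behave better than general metrics.

1. The balls of a general metric can be designed one radius at a time. The balls of a norm are all dilates of one convex set.
2. For $p>3/2$, the $L^p$ bound depends on neither the norm nor the dimension [Bou86, Car86].
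3. The most obvious test measure, a point mass, gives a ratio of exactly $1$ for every norm.

### 1.1 Our Results

We answer the question affirmatively. Throughout, a *body* is a compact, convex, origin-symmetric set with nonempty interior, that is, the unit ball of a norm. We write $Q_d=[-\frac12,\frac12]^d$, and $|\cdot|$ denotes Lebesgue measure.

**Definition 1.1 (Weak (1,1) constant).** For a body $K\subset\mathbb R^d$, let
$$M_Kf(x)=\sup_{r>0}\frac1{|rK|}\int_{x+rK}|f|.$$
We write $\Theta(K)$ for the least constant such that $\lambda\,|\{M_Kf>\lambda\}|\le\Theta(K)\|f\|_1$ for all $f\in L^1(\mathbb R^d)$ and all $\lambda>0$. We write $\Theta^\circ(K)$ for the same constant when the supremum is restricted to $1\le r\le2$. Thus $\Theta^\circ(K)\le\Theta(K)$.

The upper bound is quoted only for comparison.

**Theorem 1.2 ([SS83]).** There is an absolute constant $C$ such that $\Theta(K)\le Cd\log d$ for every $d\ge2$ and every body $K\subset\mathbb R^d$.

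**Theorem 1.3 (Main Theorem).** There is an absolute constant $c>0$ such that, for every $d\ge2$, some body $K\subset\mathbb R^d$ satisfies
$$\Theta(K)\ \ge\ \Theta^\circ(K)\ \ge\ \frac{c\,d}{\log^{5/2}d}.$$

The worst weak (1,1) constant of a $d$-dimensional normed space is therefore $d^{1+o(1)}$.

**Remark 1.4 (One octave of radii).** Every body satisfies $\Theta^\circ(K)=O(d)$. Indeed, rounding $r$ up to a power of $e^{1/d}$ loses a factor of at most $e$, and Markov's inequality applies to each of the $O(d)$ rounded radii. Theorem 1.3 shows that this union bound is nearly tight.

**The cube.** A simpler version of the argument improves the bound for the body studied in [Ald11, Aub09, IS13].

**Theorem 1.5 (Cube Lower Bound).** There is an absolute constant $c>0$ such that $\Theta(Q_d)\ge\Theta^\circ(Q_d)\ge c\sqrt d$ for every $d\ge1$.

| Body | Lower bound from [IS13] | This paper | Upper bound from [SS83] |
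|---|---|---|---|
| Cube | $d^{1/4}$ | $d^{1/2}$ | $d\log d$ |
| Worst case | $d^{1/4}$ | $d/\log^{5/2}d$ | $d\log d$ |

**Where the idea comes from.** Xun and Price [XP26] prove query lower bounds for diffusion sampling by smoothing a random codebook whose size is hidden. At each noise level, the information density lies in a narrow window. If the logarithm of the codebook size is below that window, the codebook is too sparse to find. If it is above, the codebook averages out.

The number of noise levels to be searched is then the range of information divided by the width of a window. This ratio is about $\sqrt d$ for Gaussian noise. In their heuristic warm-up, where the noise lies exactly on a sphere, it is $d/\log d$.

Our two theorems correspond to these two regimes. In [XP26] the window moves with the noise level, so a randomly chosen level meets few windows. We make the windows of $\Omega(d)$ radii coincide, so that one level meets them all. Random codebooks, with their sparse and dense sides, are what move the windows into place.

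## 2 Proof Overview

### 2.1 Intuition on the Lower Bound

This subsection is heuristic. Complete proofs are in the appendices.

Let $\nu$ be a probability measure on a torus, and let $P_0$ be the uniform, or *null*, law. Draw a point from $\nu$ and add noise uniform on $e^sK$, obtaining $X_s$. The density $p_s$ of $X_s$ with respect to $P_0$ is the average of $\nu$ at radius $e^s$. Call $\imath_s=\log p_s(X_s)$ the *information density*. A change of measure gives
$$\lambda\,P_0(p_s\asymp\lambda)\ \asymp\ \Pr\big[\imath_s=\log\lambda\pm O(1)\big].$$

Suppose $\imath_s$ is spread over a window of width $w$. Then the radius $e^s$ contributes about $1/w$ to the weak-type ratio whenever $\log\lambda$ lies in its window. Different radii contribute additively if they can be told apart from $X_s$. We therefore expect
$$\Theta(K)\ \gtrsim\ \frac{\#\{\text{distinguishable radii whose windows contain }\log\lambda\}}{w}.$$

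**Warm-up: a point mass.** Here $X_s$ reveals $s$ to within $1/d$, and $w=O(1)$. However, $\imath_s=\text{const}-ds$ drops by one unit from each distinguishable radius to the next. Any level $\log\lambda$ therefore meets only $O(1)$ windows.

**Product noise gives $\sqrt d$.** To cancel this drop, we need coordinates in which a larger radius *increases* the information. Wrapping an interval around a circle has this effect. An interval of length $1$ covers $\mathbb R/\mathbb Z$ uniformly, while a slightly longer one does not.

A suitable mixture of circle lengths makes the mean of $\imath_s$ grow linearly in $s$. A point mass in further coordinates cancels this growth, and it also acts as a clock that identifies the radius. Now $\Omega(d)$ windows coincide. Since $\imath_s$ is a sum of independent terms, they have width $\sqrt d$, and the ratio is $\sqrt d$.

**A rigid body gives nearly $d$.** The remaining loss comes from the fluctuations of a sum $\sum_i\phi(e^s,u_i)$ over the noise coordinates $u_i$. Replacing a Gaussian by a Euclidean ball removes the fluctuations of one such sum, namely $\sum_iu_i^2$. We construct a convex body that removes them for every $s$ simultaneously. This is affordable because $\phi$ is analytic in $s$, so polylogarithmically many statistics determine the whole family.

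### 2.2 Proof Roadmap

The precise form of Theorem 1.3 is as follows.

**Theorem 2.1.** There are absolute constants $c,C>0$ with the following property. For every sufficiently large $n$, there is a body $K_n\subset\mathbb R^n$, invariant under permutations and sign changes of the coordinates, such that for all $d\ge Cn$,
$$\Theta^\circ(K_n\times Q_{d-n})\ \ge\ \frac{c\,n}{\log^{5/2}n}.$$

The proof has three tasks:

1. make the windows narrow while keeping the body convex;
2. align their centers to within the same small width;
3. turn aligned windows into a weak-type lower bound.

**Narrow windows.** Appendix B starts from a strongly log-concave product law $e^{-\mathcal V}$. The body $K_n$ is a sublevel set of $\mathcal V$ plus a penalty on the sums above. The strong convexity of $\mathcal V$ absorbs the nonconvexity of the penalty. Proposition C.1 shows that $\imath_s=F(s)\pm O(\log^{5/2}n)$, where $F$ is increasing and concave on a fixed interval.

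**Sparse and dense sides.** To remove the curvature of $F$, we add blocks of $b\approx\sqrt n$ coordinates, each carrying a random codebook. While a codebook is sparse, its information density falls with slope $-b$. Once it is dense, its information density is nearly zero. Each block therefore contributes a hinge $b(t-s)_+$, with the corner $t$ set by the codebook size. About $\sqrt n$ hinges straighten $F$ up to error $O(1)$ (Proposition C.3).

Appendix D adds the clock and averages over $\log\lambda$, which proves Theorem 2.1. Appendix E treats the cube. It uses only Appendix A and Proposition D.1.

## 3 Related Work

### 3.1 Maximal Inequalities in High Dimension

Dimension-free $L^p$ bounds hold for every body when $p>3/2$ [Bou86, Car86]. They hold for all $p>1$ for $\ell_q$ balls [Mul90] and for cubes [Bou14]. See [DGM18] for a survey.

The closest earlier lower bounds are [Ald11, Aub09, IS13]. They test the cube on the integer lattice and analyze the lattice-point count probabilistically. We take from them the use of periodic measures and the effect of wrapping an interval around a circle. The heuristic of Section 2.1 also accounts for the exponent in [IS13]: near a local maximum of the mean information, about $d^{3/4}$ radii share a window of width $\sqrt d$.

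The example of Naor and Tao [NT10] also arranges for many radii to contribute separately. It does so by designing the metric, without the constraint of convexity.

### 3.2 Information Density and Random Codebooks

The transition of a smoothed random codebook from sparse to dense is classical in information theory [HV93]. From [XP26] we take its use across noise levels, the counting of windows, and the contrast between product noise and sphere-like noise. Kou and Wang [KW26] use independent blocks of codebooks with staggered rates to prove lower bounds for parallel diffusion sampling.

Our construction of $K_n$ uses three standard ideas. They are the method of types [Csi98], the comparison of Orlicz balls with product Gibbs measures [KP21], and the small metric entropy of analytic functions [KT59]. We prove the versions that we need.

## 4 Applicability to Other Settings

**Unconditional norms.** The body in Theorem 2.1 is invariant under all sign changes of the coordinates. The lower bound therefore holds within the class of $1$-unconditional norms.

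**Ordinary functions.** The examples are periodic measures. The proof of Lemma A.1 converts them into bounded, compactly supported functions on $\mathbb R^d$.

**What is not covered.** We prove nothing about the Euclidean ball. Our construction needs a noise law that becomes less uniform on the circle as it is dilated, and Gaussian noise never does. We also make no claim about $L^p$ bounds for fixed $p>1$.

## 5 Conclusion

The worst weak (1,1) constant of a norm on $\mathbb R^d$ is linear in $d$ up to logarithmic factors, and radii between $1$ and $2$ already force this growth. Two questions remain.

1. **The logarithms.** A factor of $\log^{7/2}d$ separates Theorems 1.2 and 1.3. Is the true order exactly $d$?
2. **The cube.** Our bound for the cube stops at $\sqrt d$ because the coordinates fluctuate independently. Can a non-product measure do better, or is $\Theta(Q_d)=d^{1/2+o(1)}$?

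## Appendix A. Setup

Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants whose values may vary. The parameter $s$ always lies in $[0,\log2]$.

A *channel* is a triple $(K,\mathbb T,\nu)$, where

- $K\subset\mathbb R^d$ is a body;
- $\mathbb T=\prod_{i=1}^d\mathbb R/\ell_i\mathbb Z$ is a torus, with uniform probability measure $P_0$;
- $\nu$ is a Borel probability measure on $\mathbb T$.

For independent $Y\sim\nu$ and $U\sim\mathrm{Unif}(K)$, define
$$X_s=Y+e^sU\in\mathbb T,\qquad p_s=\frac{d\,\mathrm{Law}(X_s)}{dP_0},\qquad \imath_s=\log p_s(X_s).$$
We allow $\nu$ to be random. In that case $p_s$ is the density conditional on $\nu$, and probabilities involving $\imath_s$ also average over $\nu$.

The product of two channels has the product body, the product torus, and the product of independently chosen measures. Its information density is the sum of two independent information densities. A channel with $\nu=P_0$ has $\imath_s=0$, so it can be used to pad the dimension.

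**Lemma A.1 (Transference).** For every channel, every realization of $\nu$, every finite set $\mathcal S\subset[0,\log2]$, and every $\lambda>0$,
$$\lambda\,P_0\Big(\max_{s\in\mathcal S}p_s>\lambda\Big)\le\Theta^\circ(K).$$

*Proof.* Let $g\ge0$ be a bounded function on $\mathbb T$, viewed as a periodic function on $\mathbb R^d$. Let $A_sg(x)$ be its average over $x+e^sK$.

Let $\mathcal B_N$ be the centered box with side lengths $N\ell_i$. There is an integer $k$, depending only on $K$ and $\mathbb T$, such that $\mathcal B_N+2K\subset\mathcal B_{N+k}$. Applying the weak-type inequality to $g\mathbf 1_{\mathcal B_{N+k}}$ gives
$$\lambda N^dP_0\Big(\max_{s\in\mathcal S}A_sg>\lambda\Big)\le\Theta^\circ(K)\,(N+k)^d\int g\,dP_0 .$$
Divide by $N^d$ and let the integer $N$ tend to infinity.

Now take $g=g_\varepsilon$, the density of $Y+\varepsilon U'$, where $U'$ is an independent copy of $U$. This function is bounded and has integral $1$. Since $K=-K$, the function $A_sg_\varepsilon$ is the density of $X_s+\varepsilon U'$. It converges to $p_s$ in $L^1(P_0)$ as $\varepsilon\to0$. Pass to a subsequence that converges almost everywhere for all $s\in\mathcal S$, and apply Fatou's lemma. ∎

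Taking $\nu=P_0$ shows that $\Theta^\circ(K)\ge1$ for every body. It therefore suffices to prove Theorems 1.3 and 1.5 for large $d$.

## Appendix B. The body

### B.1 A one-dimensional noise law

Let $\xi=W+Z$, where $W\sim\mathrm{Unif}[-\frac12,\frac12]$ and $Z\sim\mathcal N(0,1)$ are independent. Write $\mu$ for its law and $e^{-V}$ for its density. From the characteristic function of $\xi$, the density of $r\xi$ modulo $1$ is
$$q_r(x)=1+2\sum_{k\ge1}\frac{\sin(\pi kr)}{\pi kr}\,e^{-2\pi^2k^2r^2}\cos(2\pi kx).\tag{1}$$
Define
$$\phi(r,u)=\log q_r(ru),\qquad I(s)=\mathbb E\,\phi(e^s,\xi)=\int_0^1q_{e^s}\log q_{e^s}.$$

**Lemma B.1 (Properties of the noise).**

(a) The function $V$ is even, $\frac34\le V''\le1$, and $0\le V(u)\le V(0)+u^2/2$.

(b) For $r\in[1,2]$, the function $\phi(r,\cdot)$ is even and $|\partial_u^2\phi(r,u)|\le\frac12$. Moreover, $|\partial_s^j\phi(e^s,u)|\le C(1+|u|)^j$ for $0\le j\le3$.

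(c) Let $B\ge10$ and $u\in[-B,B]$. Then $\phi(\cdot,u)$ extends holomorphically to $\{r\in\mathbb C:\operatorname{dist}(r,[1,2])<1/B\}$, with modulus at most $1$.

(d) There are absolute constants $c_0,C_0>0$ and $0<s_0<s_1<\log2$ such that both $I'$ and $-I''$ lie in $[2c_0,C_0/2]$ on $[s_0,s_1]$.

*Proof.* (a) Up to an additive constant,
$$V(u)=\frac{u^2}2-\log\int_{-1/2}^{1/2}e^{uw-w^2/2}\,dw.$$
Thus $1-V''(u)$ is the variance of a law on $[-\frac12,\frac12]$, and it lies in $[0,\frac14]$. The density of $\xi$ is even and at most $(2\pi)^{-1/2}$, which gives the remaining claims.

(b) Put $g(u)=q_r(ru)-1$, an even function. By (1), each of $|g|$, $|g'|$ and $|g''|$ is at most
$$2\sum_{k\ge1}(4\pi k)^2e^{-2\pi^2k^2}<10^{-3}.$$
Hence $|(\log(1+g))''|\le\frac12$. Differentiating (1) term by term also gives $|\partial_s^j\,q_{e^s}(e^su)|\le C(1+|u|)^j$. Since $q_r\ge\frac12$, the last claim follows by the chain rule.

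(c) On this domain, $\operatorname{Re}(r^2)\ge0.8$, $|\operatorname{Im}r|\le0.1$ and $|\operatorname{Im}(ru)|\le1$. Both $|\cos z|$ and $|\sin z/z|$ are at most $e^{|\operatorname{Im}z|}$. The $k$th term of the series for $q_r(ru)$ therefore has modulus at most
$$2\exp(2.1\pi k-1.6\pi^2k^2)\le2e^{-9k}.$$
So the series is holomorphic and $|q_r(ru)-1|\le\frac12$. Its principal logarithm has modulus at most $\log2$.

(d) The function $I$ is smooth, and it is the relative entropy of $q_{e^s}$ with respect to the uniform law. By (1), $q_1=q_2=1$. For $1<r<2$, the first Fourier coefficient of $q_r$ is nonzero. Hence $I(0)=I(\log2)=0$, and $I>0$ in between.

Choose an interior point $\alpha$ with $I'(\alpha)>0$, and let $\beta$ be the first zero of $I'$ after $\alpha$. By the mean value theorem, $I''<0$ at some point of $(\alpha,\beta)$, and $I'>0$ there. Take a small closed interval around that point. ∎

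### B.2 A large class of similar points

For $u\in\mathbb R^n$, define
$$\mathcal V(u)=\sum_{i=1}^nV(u_i),\qquad F_u(s)=\sum_{i=1}^n\phi(e^s,u_i).$$
The measure $\mu^{\otimes n}$ has density $e^{-\mathcal V}$. Below, $\|\cdot\|$ is the supremum norm over $s\in[0,\log2]$.

**Lemma B.2 (A type class).** For all large $n$, there are a number $1\le\Delta\le C\log^{5/2}n$ and a measurable set $S\subset\mathbb R^n$ such that:

(a) $\mu^{\otimes n}(S)\ge e^{-\Delta}$;

(b) $|\mathcal V(u)-\mathcal V(u')|\le1$ and $\|F_u-F_{u'}\|\le1$ for all $u,u'\in S$;

(c) for every $u\in S$, both $F_u'$ and $-F_u''$ lie in $[c_0n,C_0n]$ on $[s_0,s_1]$.

*Proof.* Let $B=\lceil2\sqrt{\log n}\rceil+10$. Let $S_0$ be the set of $u\in[-B,B]^n$ that satisfy the bounds in (c). We first show that $\mu^{\otimes n}(S_0)\to1$.

For $u\sim\mu^{\otimes n}$, the Gaussian tail bound gives $\Pr[\max_i|u_i|>B]\le2/n$. At each fixed $s$, the law of large numbers gives $F_u^{(j)}(s)/n\to I^{(j)}(s)$ in probability for $j=1,2$. By Lemma B.1(b), these functions have Lipschitz constants at most $\frac Cn\sum_i(1+|u_i|)^3$, which is bounded in probability. The convergence is therefore uniform in $s$. Lemma B.1(d) now gives $\mu^{\otimes n}(S_0)\ge\frac12$ for large $n$.

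Next, split $[1,2]$ into $B$ equal intervals, with midpoints $\rho_1,\dots,\rho_B$. For $u\in S_0$, Lemma B.1(c) and Cauchy's estimate give expansions
$$\sum_{i=1}^n\phi(r,u_i)=\sum_{k\ge0}\alpha_{l,k}(u)\,\big(B(r-\rho_l)\big)^k,\qquad|\alpha_{l,k}(u)|\le n,$$
with real coefficients. On the $l$th interval, $|B(r-\rho_l)|\le\frac12$.

Let $k_0=\lceil\log_2n\rceil+3$. Define the *type* of $u$ to be the list consisting of $\lfloor\mathcal V(u)\rfloor$ and all $\lfloor4\alpha_{l,k}(u)\rfloor$ with $l\le B$ and $k<k_0$. If $u$ and $u'$ have the same type, then $|\mathcal V(u)-\mathcal V(u')|\le1$ and
$$\|F_u-F_{u'}\|\le\frac14\sum_{k<k_0}2^{-k}+2n\sum_{k\ge k_0}2^{-k}\le1 .$$

By Lemma B.1(a), $0\le\mathcal V\le CnB^2$ on $S_0$. The number of types is therefore at most
$$CnB^2(8n+1)^{Bk_0}\le\exp(C\log^{5/2}n).$$
Let $S$ be the type class in $S_0$ of largest measure. ∎

### B.3 Definition of the body

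Fix $u^*\in S$, and put
$$F=F_{u^*},\qquad v^*=\mathcal V(u^*),\qquad D(u)=\|F_u-F\|.$$
Define
$$K_n=\{u\in\mathbb R^n:\ \mathcal V(u)+D(u)\le v^*+2\}.$$

**Lemma B.3 (Convexity and domination).** The set $K_n$ is a body, invariant under permutations and sign changes of the coordinates. For every $u\in\mathbb R^n$,
$$\frac{\mathbf 1_{K_n}(u)}{|K_n|}\le e^{\Delta+3-D(u)}\,e^{-\mathcal V(u)}.\tag{2}$$

*Proof.* We have
$$\mathcal V(u)+D(u)=\sup_{s,\ \sigma=\pm1}\Big\{\sum_{i=1}^n\big(V(u_i)+\sigma\phi(e^s,u_i)\big)-\sigma F(s)\Big\}.$$
By Lemma B.1, each function $V+\sigma\phi(e^s,\cdot)$ is even and has second derivative at least $\frac14$. So $\mathcal V+D$ is a finite convex function with the stated symmetries. It tends to infinity with $|u|$, so $K_n$ is compact and convex.

Lemma B.2(b) gives $S\subset K_n$. It also gives $e^{-\mathcal V}\le e^{1-v^*}$ on $S$. Therefore
$$|K_n|\ge|S|\ge e^{v^*-1}\mu^{\otimes n}(S)\ge e^{v^*-1-\Delta}.$$
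In particular, $K_n$ has nonempty interior. On $K_n$ we have $-v^*\le2-\mathcal V(u)-D(u)$, and (2) follows. ∎

## Appendix C. Narrowing and aligning the windows

### C.1 The body has narrow windows

**Proposition C.1 (Polylogarithmic width).** For the channel $(K_n,(\mathbb R/\mathbb Z)^n,\delta_0)$ and every $s\in[0,\log2]$,
$$\Pr\big[|\imath_s-F(s)|\le2\Delta+9\big]\ge0.9.$$

*Proof.* Multiply (2) by $e^{D(u)}$ and integrate. This gives $\mathbb E\,e^{D(U)}\le e^{\Delta+3}$. By Markov's inequality, except with probability $e^{-3}$,
$$|F_U(s)-F(s)|\le D(U)\le\Delta+6.$$

Let $\bar p_s(x)=\prod_iq_{e^s}(x_i)$. This is the density of the image of $\mu^{\otimes n}$ under the map $u\mapsto e^su\bmod\mathbb Z^n$. By the definition of $\phi$, we have $\log\bar p_s(X_s)=F_U(s)$.

Since $D\ge0$, pushing (2) forward under the same map gives $p_s\le e^{\Delta+3}\bar p_s$ almost everywhere. In the other direction,
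$$\Pr\big[p_s(X_s)<e^{-3}\bar p_s(X_s)\big]=\int_{\{p_s<e^{-3}\bar p_s\}}p_s\,dP_0\le e^{-3}.$$
Hence $|\imath_s-F_U(s)|\le\Delta+3$, except with probability $e^{-3}$. The claim follows because $2e^{-3}<0.1$. ∎

### C.2 Random codebooks straighten the profile

The next lemma is the sparse/dense dichotomy of [XP26], for noise that is uniform on a cube.

**Lemma C.2 (One codebook gives one hinge).** Let $b\ge1$ be an integer, let $t\in[0,\log2]$, and set $N=\lceil(4e^{-t})^b\rceil$. Let $\nu$ be the empirical measure of $N$ independent uniform points of $(\mathbb R/4\mathbb Z)^b$. For the channel with body $Q_b$ and every $s\in[0,\log2]$,
$$\mathbb E\,\big|\imath_s-b(t-s)_+\big|\le2e^{-b|s-t|/2}+2^{-b}.$$

*Proof.* A translate of $e^sQ_b$ does not overlap itself on this torus, so it has $P_0$-measure $v=(e^s/4)^b$. Put $\theta=Nv$. Since $(4e^{-t})^b\ge2^b$,
$$0\le\log\theta-b(s-t)\le2^{-b}.\tag{3}$$

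The value $p_s(x)$ is the number of codewords in $x+e^sQ_b$, divided by $\theta$. At $x=X_s$, the codeword that generated $X_s$ is counted, and the other codewords are independent of $X_s$. Thus
$$\imath_s=\log R,\qquad R=\frac{1+G}{\theta},\qquad G\sim\mathrm{Bin}(N-1,v).$$

*Sparse side.* If $\theta\le1$, then $\mathbb E|\imath_s+\log\theta|=\mathbb E\log(1+G)\le\theta\le\theta^{1/2}$.

*Dense side.* Suppose $\theta\ge1$. We have $\mathbb ER\le1+1/\theta$ and $\mathbb ER^{-1}=1-(1-v)^N\le1$. Since $|\log R|\le|R^{1/2}-R^{-1/2}|$,
$$\mathbb E\,\imath_s^2\le\mathbb E\,[R-2+R^{-1}]\le1/\theta .$$

In both cases, $\mathbb E|\imath_s-(-\log\theta)_+|\le e^{-|\log\theta|/2}$. Combining this with (3) proves the lemma. ∎

**Proposition C.3 (Straightening).** Let $J=[\frac{s_0+s_1}2,s_1]$. For all large $n$, there is a channel whose body is a cube of dimension at most $C_0n$ such that, for every $s\in J$,
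$$\mathbb E\,\big|\imath_s+F(s)-F(s_1)-F'(s_1)(s-s_1)\big|\le C.$$

*Proof.* Let $\omega(dt)=-F''(t)\,dt$ on $[s_0,s_1]$. By Lemma B.2(c), its density lies in $[c_0n,C_0n]$. For $s\in[s_0,s_1]$, Taylor's formula gives
$$F(s)+\int(t-s)_+\,\omega(dt)=F(s_1)+F'(s_1)(s-s_1).\tag{4}$$

Let $b=\lceil\sqrt n\rceil$. Moving left from $s_1$, cut off consecutive intervals $J_1,\dots,J_k$ of $\omega$-mass exactly $b$, until less than $b$ remains. Then $kb\le C_0n$, and
$$\frac b{C_0n}\le|J_j|\le\frac b{c_0n}.$$
The leftover interval has length less than $b/(c_0n)$. For large $n$, it therefore lies to the left of $J$.

Let $t_j$ be the barycenter of $\omega$ on $J_j$. Our channel is the product of the $k$ channels from Lemma C.2 with parameters $(b,t_j)$.

Fix $s\in J$, and choose $i$ with $s\in J_i$. The function $t\mapsto(t-s)_+$ vanishes on the leftover interval. For $j\ne i$ it is affine on $J_j$, so its $\omega$-integral there equals $b(t_j-s)_+$. On $J_i$ it is $1$-Lipschitz. Therefore
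$$\Big|\sum_{j=1}^kb(t_j-s)_+-\int(t-s)_+\,\omega(dt)\Big|\le b|J_i|\le\frac4{c_0}.\tag{5}$$

The lower bound on the lengths gives $b|s-t_j|\ge(|i-j|-1)/C_0$. By Lemma C.2,
$$\mathbb E\,\Big|\imath_s-\sum_{j=1}^kb(t_j-s)_+\Big|\le2\sum_{j=1}^ke^{-(|i-j|-1)/(2C_0)}+k2^{-b}\le C.\tag{6}$$
Combining (4), (5) and (6) proves the claim. ∎

## Appendix D. From aligned windows to weak-type lower bounds

**Proposition D.1 (Counting windows).** Consider a channel with body $K$. Let $J\subset[0,\log2]$ be a closed interval, let $\kappa\ge1$ be an integer, and let $w\ge1$ and $h\in\mathbb R$. Suppose that
$$\Pr\big[|\imath_s-\kappa s-h|\le w\big]\ge\tfrac12\qquad\text{for every }s\in J.$$
Then, for every integer $m\ge\kappa$,
$$\Theta^\circ(K\times Q_m)\ge\frac{\kappa|J|}{16w}.$$

*Proof.* Take the product with the *clock* channel $(Q_\kappa,(\mathbb R/4\mathbb Z)^\kappa,\delta_0)$, whose information density is exactly $\kappa(\log4-s)$. Then pad with $m-\kappa$ coordinates. From now on, $p_s$ and $X_s$ refer to the resulting channel, whose body is $K\times Q_m$. Put $h'=h+\kappa\log4$.

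Choose points $\tau_1<\dots<\tau_L$ of $J$ with spacing $1/\kappa$, where $L=\lfloor\kappa|J|\rfloor+1$. Let $E_j$ be the set of points whose clock coordinates lie in the shell
$$e^{\tau_j}Q_\kappa\setminus e^{\tau_j-1/\kappa}Q_\kappa .$$
The sets $E_j$ are disjoint. The event $X_{\tau_j}\in E_j$ has probability $1-e^{-1}$, and it is independent of the original channel. Hence the sets
$$E_j'=E_j\cap\{|\log p_{\tau_j}-h'|\le w\}$$
satisfy
$$\Pr[X_{\tau_j}\in E_j']\ge\tfrac12(1-e^{-1}).\tag{7}$$

Fix a realization of $\nu$. By Lemma A.1 and disjointness, every real $t$ satisfies
$$\Theta^\circ(K\times Q_m)\ge\sum_{j=1}^Le^t\,P_0\big(E_j'\cap\{p_{\tau_j}>e^t\}\big).$$
Integrate over $t\in[h'-w-1,\,h'+w]$, an interval of length at most $3w$. For $x\in E_j'$, this interval contains $[\log p_{\tau_j}(x)-1,\ \log p_{\tau_j}(x)]$. Therefore
$$3w\,\Theta^\circ(K\times Q_m)\ge(1-e^{-1})\sum_{j=1}^L\int_{E_j'}p_{\tau_j}\,dP_0=(1-e^{-1})\sum_{j=1}^L\Pr[X_{\tau_j}\in E_j'\mid\nu].$$

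Average over $\nu$ and apply (7). The claim follows from $L\ge\kappa|J|$ and $(1-e^{-1})^2/6>1/16$. ∎

**Proof of Theorem 2.1.** Take the product of the channels in Propositions C.1 and C.3. Its body is $K_n\times Q_{n'}$ for some $n'\le C_0n$.

Fix $s\in J$. Apply Proposition C.1 to the first factor, and Markov's inequality with Proposition C.3 to the second. With probability at least $0.8$, the total information density satisfies
$$\big|\imath_s-F(s_1)-F'(s_1)(s-s_1)\big|\le2\Delta+C.$$

Set $\kappa=\lfloor F'(s_1)\rfloor$ and $h=F(s_1)-s_1F'(s_1)$. Rounding the slope changes the affine function by less than $1$. The hypothesis of Proposition D.1 therefore holds with $w\le C\log^{5/2}n$.

By Lemma B.2(c), $c_0n/2\le\kappa\le C_0n$ for large $n$. If $d\ge(1+2C_0)n$, then $m=d-n-n'\ge\kappa$. Since $|J|$ is a positive absolute constant,
$$\Theta^\circ(K_n\times Q_{d-n})\ge\frac{\kappa|J|}{16w}\ge\frac{c\,n}{\log^{5/2}n}.\qquad∎$$

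**Derivation of Theorem 1.3.** For large $d$, apply Theorem 2.1 with $n=\lfloor d/(1+2C_0)\rfloor$. For the remaining values of $d$, use $\Theta^\circ\ge1$ and decrease $c$. ∎

## Appendix E. The cube

**Proof of Theorem 1.5.** First consider the one-dimensional channel $(Q_1,\mathbb R/e^a\mathbb Z,\delta_0)$, with $s-a<\log2$. It wraps an interval of length $e^s$ around a circle of length $e^a$. The density $p_s(x)$ equals $e^{a-s}$ times the number of times that $x$ is covered.

If $s\le a$, then $X_s$ is almost surely covered once. If $s>a$, an arc of length $e^s-e^a$ is covered twice, and $X_s$ lands on it with probability $2(1-e^{a-s})$. Writing $g(t)=(1-e^{-t})_+$, in both cases we have
$$\imath_s=a-s+\eta\log2,\qquad\eta\sim\mathrm{Bernoulli}\big(2g(s-a)\big).\tag{8}$$

Let $n$ be a large multiple of $4$. Take the product of $5n/4$ such channels: $n$ of them with $a=0$, and one with $a=j/n$ for each $j=1,\dots,n/4$. Call these parameters $a_i$. The body of the product is $Q_{5n/4}$.

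Let $s\in J=[0,\frac14]$. Since $g$ is monotone with values in $[0,1]$, the sum $\sum_{j=1}^{n/4}g(s-j/n)$ differs by at most $1$ from
$$n\int_0^{1/4}g(s-a)\,da=n\big(s-g(s)\big).$$
The coordinates with $a=0$ contribute $ng(s)$. Hence
$$\Big|\sum_ig(s-a_i)-ns\Big|\le1 .$$

Put $\gamma=2\log2-\frac54>0.13$, $\kappa=\lfloor\gamma n\rfloor$ and $h=\sum_ia_i$. Summing (8) over the independent coordinates gives
$$|\mathbb E\,\imath_s-\kappa s-h|\le2\log2+\tfrac14<2,\qquad\operatorname{Var}\imath_s\le\frac{5n}4\cdot\frac{\log^22}4\le\frac n4 .$$
By Chebyshev's inequality, the hypothesis of Proposition D.1 holds with $w=\sqrt n+2$.

Since $5n/4+\kappa\le2n$, every $d\ge2n$ satisfies
$$\Theta^\circ(Q_d)\ge\frac{\lfloor\gamma n\rfloor}{64(\sqrt n+2)}.$$
For large $d$, take $n=4\lfloor d/8\rfloor$. The remaining values of $d$ are covered by $\Theta^\circ\ge1$. ∎
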